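# Learning the topological qudit of Laughlin-type lattice states from a size-independent number of snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** No local measurement distinguishes the ground states of a topological phase, and bare string operators generically have exponentially small signals. We show that charge conservation offers a way around both obstacles. Consider a two-dimensional, finite-range, U(1)-symmetric Hamiltonian of linear size $L$, with a gap above a fixed number of locally indistinguishable ground states. We prove that the expectation of each flux-insertion Wilson loop equals an explicit ratio of averages over computational-basis snapshots, up to $O(L^{-1+\eta})$ for any $\eta>0$. The formula requires no knowledge of the Hamiltonian, and its signal does not decay with $L$. On a torus, suppose that the degeneracy equals the denominator of the known Hall conductance, as in Laughlin phases. Then $O(\varepsilon^{-2})$ snapshots in this one basis determine the entire ground-space density matrix, including coherences, to error $\varepsilon+O(L^{-1+\eta})$. The prefactor is exponential in a quantum metric but independent of $L$. Up to a logical Pauli frame, the protocol tolerates unknown, bounded-depth, charge-conserving noise of any strength. Adding random Pauli measurements determines the full many-body state from polynomially many samples. We verify all hypotheses in a solvable qubit model.

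## I. Introduction

Quantum simulators now prepare spin liquids and small fractional Hall states, and they read out every site in each shot [2, 3]. For a topological phase, the interpretation of these snapshots faces a particular difficulty. The ground states on a torus form a qudit that is invisible to local observables [4]. Wilson loops act on this qudit, but away from solvable points they are dressed in a way that depends on the Hamiltonian [5]. Undressed loops generically decay exponentially with their length.

Teng *et al.* [1] identified this degeneracy as a reason why tomography from local marginals fails. They instead fitted tensor networks to complete single-qubit snapshots and reconstructed topological states of up to 48 qubits. On their topological examples, measuring all qubits along a common axis worked about as well as randomizing the axes, or better. Their error bound is asymptotic in the number of samples and contains an inverse Hessian whose dependence on system size is uncontrolled. It therefore leaves open whether simple snapshots retain a usable signal of the topological qudit in a large system.

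We prove that they do for gapped phases of Laughlin type. The signal is carried by the twist operator of Lieb, Schultz and Mattis [6] and Resta [7]. We show that on any gapped, charge-conserving, locally indistinguishable ground space in two dimensions, this operator acts as a Wilson loop times a scalar bounded away from zero. The same snapshots measure the scalar. All twist operators commute, whereas the loops they reveal need not. A single product basis can therefore be informationally complete on the ground space, with a condition number independent of size.

The proof uses no trial wavefunction, translation symmetry or frustration-freeness. It does require a conserved charge, so it does not cover the two models simulated in Ref. [1]. Appendix A separates our contribution from earlier work.

Section II introduces the protocol and the main identity. Section III applies it to the topological qudit, the full state and noisy data. Section IV discusses what remains open. Proofs are in Appendices B–E.

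## II. Twist tomography

*Gapped prior.* Let $\Lambda\subseteq\mathbb Z_L^2$, with the periodic maximum distance, and let $B_x(r)$ be the ball of radius $r$ around $x$ in $\Lambda$. We consider a sequence of systems with $L\to\infty$. All constants are independent of $L$, and all statements concern sufficiently large $L$.

Fix a constant $b$. Each site holds at most $b$ qubits and a charge $n_x$ that is diagonal in the computational basis, has integer eigenvalues, and satisfies $\|n_x\|\le b$. Write $Q(f)=\sum_xf_xn_x$, and call an operator *neutral* if it commutes with $Q(1)$. The Hamiltonian is $H=\sum_xh_x$, where $h_x$ is Hermitian, neutral, supported in $B_x(b)$, and of norm at most $b$.

**Assumption 1 (Gap).** The lowest $d$ eigenvalues of $H$ are separated from the others by at least $\Delta>0$, with $d$ and $\Delta$ fixed.

Let $P$ be their spectral projection, $E_0$ the lowest eigenvalue, and $\omega(A)=\operatorname{Tr}(PA)/d$. A *ground state* is any density matrix $\rho=P\rho P$.

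**Assumption 2 (Local indistinguishability).** For some $\eta_0\in(0,1)$, uniformly over operators $A$ supported in a ball of radius $L^{\eta_0}$,
$$\|PAP-\omega(A)P\|=O(L^{-\infty})\|A\|.$$

Here $O(L^{-\infty})$ means decay faster than every power. The assumption is automatic when $d=1$, and it implies that the splitting of the ground levels is $O(L^{-\infty})$. We fix any $\eta\in(0,\eta_0)$ and put $r_L=L^{-1+\eta}$.

*Dataset and measurements.* We measure $N$ copies of $\rho$ in the computational basis. A *twist* is a function $\theta:\Lambda\to\mathbb R/2\pi\mathbb Z$ with $\operatorname{dist}(\theta_x,\theta_y)=O(|x-y|/L)$. Each snapshot gives a value of every twist operator
$$U(\theta)=e^{iQ(\theta)}.$$
A twist is *contractible* if it comes from a bounded real function obeying the same Lipschitz bound. For example, $\cos\theta$ and $\sin\theta$ are contractible twists. On the full torus, the basic noncontractible twists are
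$$\theta^k_x=2\pi\,k\cdot x/L,\qquad k\in\mathbb Z^2\text{ fixed}.$$
The polar angle on an annulus with a macroscopic hole is another example.

*Flux insertion.* Taking phase differences in $(-\pi,\pi)$, define
$$J(\theta)=\sum_x\sum_{y\in B_x(b)}i(\theta_y-\theta_x)[h_x,n_y],\qquad \mathcal C(\theta,\phi)=\omega\big(J(\theta)G^2J(\phi)\big),$$
where $G$ is the inverse of $H-E_0$ on the range of $1-P$ and is zero on the range of $P$. The form $\mathcal C$ is the quantum geometric tensor, and its real part is the quantum metric. On the torus, the Kubo formula for the Hall conductance in units of $e^2/h$ is, with a choice of orientation,
$$\sigma=\pi^{-1}\operatorname{Im}\mathcal C(\theta^{(1,0)},\theta^{(0,1)}).$$

The *Wilson loop* $W(\theta)$ is the unitary on the ground space obtained by applying $U(\theta)$ and then removing the inserted flux quasi-adiabatically [5, 8, 9]. Appendix B constructs it without assuming a gap at intermediate flux.

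*Estimator.* Writing $\langle A\rangle=\operatorname{Tr}(\rho A)$, set
$$w(\theta)=\frac{\big\langle e^{i\sum_x\theta_xn_x}\big\rangle}{\big|\big\langle e^{i\sum_x\cos(\theta_x)n_x}\big\rangle\big|\;\big|\big\langle e^{i\sum_x\sin(\theta_x)n_x}\big\rangle\big|}.\tag{1}$$
The estimator $\hat w(\theta)$ replaces the three expectations by sample means.

**Theorem 1 (Snapshot formula).** *Under Assumptions 1 and 2, the following hold for all twists $\theta,\phi$.*

*(a) We have $\mathcal C(\theta,\theta)=O(1)$ and, in operator norm,*
$$PU(\theta)P=e^{-\mathcal C(\theta,\theta)/2}\,W(\theta)+O(r_L).\tag{2}$$

*(b) If $\theta$ is contractible, $W(\theta)$ is a phase times $P$ up to $O(L^{-\infty})$. In general,*
$$W(\theta)W(\phi)=e^{i\operatorname{Im}\mathcal C(\theta,\phi)}\,W(\theta+\phi)+O(r_L).\tag{3}$$

*(c) For every ground state, $w(\theta)=\operatorname{Tr}[\rho W(\theta)]+O(r_L)$. For $\varepsilon,\delta\in(0,1/2)$, a dataset of size*
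$$N=O\big(e^{\mathcal C(\theta,\theta)}\varepsilon^{-2}\log(1/\delta)\big)$$
*gives $|\hat w(\theta)-w(\theta)|\le\varepsilon$ with probability at least $1-\delta$.*

The scaling has a simple origin. A bare string disturbs the state by an amount of order one at each of $L$ sites. A twist disturbs it by $O(1/L)$ at each of $L^2$ sites, so the squared disturbances have a bounded sum. These small disturbances combine into the displacement of a collective oscillator. That oscillator plays the role of the ancilla in a joint measurement of position and momentum [10], which explains how commuting measurements can reveal noncommuting loops.

Part (b) also justifies the word "loop". Up to a contractible twist, $\theta^{(1,0)}$ equals a *strip twist* $\theta'$ that vanishes outside any chosen vertical strip of width $L/10$. Hence $W(\theta^{(1,0)})$ agrees with $W(\theta')$ up to a phase and $O(r_L)$, and the latter is implemented by a unitary supported near that strip.

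## III. Results

In this section $\Lambda$ is the full torus and Assumptions 1 and 2 hold. Write $W_k=W(\theta^k)$ and $w_k=w(\theta^k)$, and abbreviate $W_1=W_{(1,0)}$ and $W_2=W_{(0,1)}$. Equation (3) gives
$$W_1W_2=e^{2\pi i\sigma}W_2W_1+O(r_L),\qquad W_k=e^{-i\pi\sigma k_1k_2}W_1^{k_1}W_2^{k_2}+O(r_L).\tag{4}$$
Taking determinants shows that $d\sigma$ is within $O(r_L)$ of an integer, a known fact [8, 9].

**Definition 1 (Laughlin type).** The system is of *Laughlin type* if $\sigma\to p/q$ in lowest terms and $d=q\ge2$.

In that case $\sigma=p/q+O(r_L)$. This is the smallest degeneracy compatible with the Hall conductance. It is the expected situation for Laughlin and Jain phases and for the semion chiral spin liquid.

### A. Learning the topological qudit

Let $\zeta=e^{2\pi ip/q}$, and define $\mathsf Z|j\rangle=\zeta^j|j\rangle$ and $\mathsf X|j\rangle=|j+1\rangle$ on $\mathbb C^q$. Choose $q$th roots $\hat\lambda,\hat\mu$ of the phases of $\hat w_{(q,0)},\hat w_{(0,q)}$. Our reconstruction is
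$$\hat\rho=\frac1q\sum_{k\in\{0,\dots,q-1\}^2}\hat w_k\,T_k^\dagger,\qquad T_k=e^{-i\pi pk_1k_2/q}(\hat\lambda\mathsf Z)^{k_1}(\hat\mu\mathsf X)^{k_2}.\tag{5}$$
It uses only the measured charges, their positions and the number $p/q$.

**Theorem 2 (Single-basis tomography).** *Let $\rho$ be any ground state of a Laughlin-type system.*

*(a) From $N=O(\varepsilon^{-2}\log(1/\delta))$ snapshots, Eq. (5) is computed in $O(NL^2)$ operations. With probability at least $1-\delta$, there is an orthonormal basis of the ground space in which*
$$\|W_1-\hat\lambda\mathsf Z\|,\quad\|W_2-\hat\mu\mathsf X\|,\quad\|\rho-\hat\rho\|_1\ \le\ \varepsilon+O(r_L).$$

*(b) For every fixed positive multiple $M$ of $q$,*
$$\frac1{M^2}\sum_{k\in\{0,\dots,M-1\}^2}|w_k|^2=\frac{\operatorname{Tr}\rho^2}{d}+O(r_L).\tag{6}$$

The first two bounds in (a) specify the logical basis in terms of the physical Wilson loops. For a pure state, Eq. (6) measures the degeneracy. In the standard theory of Abelian phases, $\frac12\log d$ is the universal value of the topological entanglement entropy [11].

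Two loops already witness fractionalization, without a purity or Laughlin-type assumption.

**Corollary 1 (Witness).** *Every ground state satisfies*
$$\min\{|w_{(1,0)}|,|w_{(0,1)}|\}\le1-\tfrac18\sin^2(\pi\sigma)+O(r_L).$$
*If $d=1$, both moduli equal $1+O(r_L)$.*

### B. Learning the full many-body state

We now return to the fitting problem of Ref. [1]. Measure each copy, with equal probability, either in the computational basis or in independent uniformly random Pauli bases. Let $\mathcal O$ consist of the Pauli strings supported in a ball of radius $b$, together with the $q^2$ operators $U(\theta^k)$, $k\in\{0,\dots,q-1\}^2$.

**Theorem 3 (Stable recovery).** *Let $\rho$ be a ground state of a Laughlin-type system. Every density matrix $\tau$ on the full Hilbert space satisfies*
$$\|\tau-\rho\|_1\le CL\,\max_{O\in\mathcal O}\big|\operatorname{Tr}[(\tau-\rho)O]\big|^{1/2}+O(L^{-\infty}).\tag{7}$$
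*Consequently, each of the following estimators has trace-norm error at most $\varepsilon+O(L^{-\infty})$ with probability at least $1-\delta$:*

1. *the state that minimizes the largest empirical discrepancy on $\mathcal O$ within any closed model class containing $\rho$, using $N=O(L^4\varepsilon^{-4}\log(L/\delta))$ samples;*
2. *the maximum likelihood estimator over any finite class $\mathcal F$ containing $\rho$, using $N=O(L^4\varepsilon^{-4}\log(|\mathcal F|/\delta))$ samples.*

Thus $q^2$ product operators supply all the information missing from local marginals. They have bond dimension one and can be added directly to a tensor-network loss function. The theorem bounds the number of samples, not the time needed to optimize.

### C. Learning from noisy snapshots

By *charge-conserving noise* we mean a bounded-depth circuit of bounded-range channels whose Kraus operators are neutral. Examples include dephasing and particles hopping a bounded distance during imaging. The noise need not be weak, uniform or known.

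**Theorem 4 (Self-calibration).** *If charge-conserving noise acts on a ground state $\rho$ before measurement, Eq. (1) gives*
$$w_k=e^{i\varphi_k}\operatorname{Tr}(\rho W_k)+O(r_L),$$
*with phases $\varphi_k$ independent of $\rho$. The sample cost remains independent of $L$. For Laughlin-type systems, Eq. (6) is unchanged, and Eq. (5) recovers $\rho$ with the guarantees of Theorem 2(a), except that $W_1$ and $W_2$ are identified with $\mathsf Z$ and $\mathsf X$ only up to phases.*

The denominator in Eq. (1) therefore cancels the attenuation caused by the noise. The remaining ambiguity is a logical Pauli frame.

### D. String observables and a solvable model

The next result shows that the use of a macroscopic area is essential.

**Proposition 1 (Thin strings carry little signal).** *In a Laughlin-type system, let $\theta'$ be a strip twist, and let $\psi,\psi'$ be unit eigenvectors of $W(\theta')$ with eigenvalues $\lambda$ and $\lambda\zeta+O(r_L)$. Let $F_1,\dots,F_M$ be diagonal Hermitian observables of norm at most one. Suppose their supports are at distance at least $L^\eta$ from each other and from the strip. Then*
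$$\frac1M\sum_{j=1}^M\big|\langle F_j\rangle_\psi-\langle F_j\rangle_{\psi'}\big|=O(M^{-1/2}).$$

For parallel strips of width $\ell$, with $L^\eta\le\ell\ll L$, one can take $M$ of order $L/\ell$. The average signal of any bounded function of the data in one such strip is then $O(\sqrt{\ell/L})$.

**Proposition 2 (Example).** *For even $L$ there is a qubit Hamiltonian that satisfies Assumptions 1 and 2 and is of Laughlin type, with $d=4$ and $|\sigma|\to1/4$.*

Appendix E also gives a toric-code variant whose snapshots reveal only the joint distribution of two commuting loops. The Laughlin-type hypothesis therefore cannot simply be dropped from Theorem 2.

## IV. Discussion and outlook

For gapped Laughlin-type systems on a torus, the nonlocal part of tomography is inexpensive. One measurement basis and a size-independent number of shots determine the topological qudit, and local measurements determine the rest of the state. For other gapped charge-conserving phases satisfying Assumption 2, including non-Abelian ones, Theorem 1 measures the part of the logical algebra generated by flux insertion.

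Three questions remain. Atom loss and readout bit flips change the charge and fall outside Theorem 4, so it would be useful to know when they can be corrected. Our results also say nothing about loops of anyons that flux insertion does not create. Finally, Theorem 3 uses computational-basis shots alongside random ones, and we do not know whether independent random bases alone suffice throughout a Laughlin phase.

## Appendix A: Relation to previous works

1. *Twist operators.* The relation between the modulus of the twist expectation, polarization fluctuations and the quantum metric is familiar from cumulant expansions for insulators [7, 12, 13]. Ref. [14] relates the structure factor to Hall topology. Rigorous one-dimensional results are reviewed in Ref. [15], and Ref. [16] studies spin liquids on cylinders numerically. In two dimensions the twist costs an energy of order one, so the usual variational argument need not give any overlap. Our contribution is the operator identity (2) for interacting degenerate ground spaces, with a controlled error, and the resulting learning guarantees.

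2. *Flux insertion.* The commutation relation in Eq. (4) and the resulting degeneracy are known [4, 17], with rigorous versions in Refs. [8, 9]. We take quasi-adiabatic transport, dressed charges and the idea that flux is locally a gauge transformation from Refs. [5, 8, 9]. Their loop unitaries depend on the Hamiltonian. Theorem 1 relates them to bare observables.

3. *Snapshots of Hall states.* For continuum Laughlin wavefunctions, the sector label resides in a center-of-mass theta function [18]. This is the model-specific precursor of Theorem 2. Ref. [19] studies the quantum information that survives density dephasing, using plasma analogies and field theory. Recent works extract quasihole geometry [20], hidden order [21] and Chern numbers [22] from snapshots. We have not made a detailed comparison with Ref. [22], and we claim no priority for detecting Hall invariants in snapshots.

4. *Other measurement protocols.* Ref. [23] combines polarization operators with randomized measurements to estimate a Chern number. Ref. [24] improves string operators by local error correction. Adaptive single-qubit measurements can distinguish or certify known pure states [25]. Theorem 2 uses neither adaptivity nor a description of the ground states.

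5. *Central limit theorems.* Lemma 3 adapts the Stein–Tikhomirov method of removing a neighborhood to obtain a differential equation for a characteristic function [26]. Gaussian fluctuations in clustering quantum states go back to Ref. [27] and related work.

### A.1 Limitations

We assume the gap and local indistinguishability, and verify them only for the model of Appendix E. Any edges must also be gapped, which is why the Hall applications use a torus.

The factor $e^{\mathcal C(\theta^k,\theta^k)}$ grows exponentially in $|k|^2$, so the cost of full tomography can be very large unless $q$ and the quantum metric are small. As a favorable example, an isotropic state with $\sigma=1/2$ that saturates the positivity bound has $\mathcal C(\theta^k,\theta^k)=\pi|k|^2/2$. Its three logical Pauli operators then have signals of about $0.46$, $0.46$ and $0.21$.

## Appendix B: Proof of the snapshot formula

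Set $R=L^{\eta/6}$, so that $r_L=R^6/L$. We write $\approx$ for equality up to $O(L^{-\infty})$ in norm. All estimates are uniform in the sites and times involved.

### B.1 Locality

Let $A$ be supported in $X$, let $A'$ be supported at distance at least $s\ge1$ from $X$, and write $A(t)=e^{iHt}Ae^{-iHt}$. The Lieb–Robinson bound [28] states that, for constants $C,a,v>0$,
$$\|[A(t),A']\|\le C|X|\|A\|\|A'\|\,e^{-as}(e^{v|t|}-1).$$

Fix a smooth, real, odd function $g$ that vanishes on $[-\Delta/2,\Delta/2]$ and equals $1/E$ for $|E|\ge\Delta$. In an eigenbasis of $H$, define
$$\mathcal I(A)_{jk}=-ig(E_j-E_k)A_{jk}.$$
This map preserves Hermiticity and neutrality. The definition gives
$$P\mathcal I(A)P=0,\qquad\big[A-\mathcal I(i[H,A]),P\big]=0.\tag{B1}$$

**Lemma 1 (Locality and clustering).** *We have $\|\mathcal I(A)\|\le C\|A\|$. For $A,A'$ as above and every $m\ge1$,*
$$\|[\mathcal I(A),A']\|+\|PA(1-P)A'P\|\le C_m|X|\|A\|\|A'\|s^{-m}.$$

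*Proof.* For $u(E)=\int\hat u(t)e^{iEt}dt$, the operator $A_u=\int\hat u(t)A(t)dt$ has matrix elements $u(E_j-E_k)A_{jk}$. Cauchy–Schwarz and Plancherel give
$$\int|t|^m|\hat u(t)|\,dt\le C\big(\|u^{(m)}\|_2+\|u^{(m+1)}\|_2\big),\qquad m\ge0.$$
Suppose the right side is bounded independently of $L$ for each $m\ge1$. Splitting the integral at $|t|=as/(2v)$ and using the Lieb–Robinson bound for smaller times gives
$$\|[A_u,A']\|\le C_m|X|\|A\|\|A'\|s^{-m}.$$
The choice $u=-ig$, which also has bounded $L^2$ norm, proves the claims about $\mathcal I$.

For clustering, choose $u$ equal to one on $[-2\|H\|,-\Delta]$ and zero outside $[-2\|H\|-1,-\Delta/2]$, with fixed smooth transition profiles. Then $PA_u=PA(1-P)$ and $A_uP=0$. Hence $PA(1-P)A'P=P[A_u,A']P$. ∎

Together with Assumption 2, this gives
$$PAA'P\approx\omega(A)\,PA'P\tag{B2}$$
whenever the operators have bounded norm, $A$ lies in a ball of radius $4R$, and their supports are at least $R$ apart.

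### B.2 Slow fields and transport

A *slow field* is a family of real numbers $\alpha_{yx}=O(|x-y|/L)$, defined for $|x-y|\le\sqrt L$, such that $\alpha_{zy}+\alpha_{yx}=\alpha_{zx}$ whenever all three are defined. A twist gives a slow field $d\theta$ by taking the small representative of $\theta_y-\theta_x$. For large $L$ we have $d(\theta+\phi)=d\theta+d\phi$.

Define
$$D_x(\alpha)=\sum_{y\in B_x(R)}\alpha_{yx}n_y,\qquad j_x(\alpha)=i[h_x,D_x(\alpha)],\qquad J(\alpha)=\sum_xj_x(\alpha).$$
This extends $J$, and hence $\mathcal C$, to slow fields. Let $\kappa_x(\alpha)$ be the average of $\mathcal I(j_x(\alpha))$ over conjugation by Haar-random unitaries supported outside $B_x(R)$, and put $K(\alpha)=\sum_x\kappa_x(\alpha)$.

The operator $\kappa_x(\alpha)$ is Hermitian, linear in $\alpha$ and supported in $B_x(R)$. It is neutral because the averaging commutes with on-site conjugations. Lemma 1 and Eq. (B1) give
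$$\kappa_x(\alpha)\approx\mathcal I(j_x(\alpha)),\qquad\|\kappa_x(\alpha)\|=O(1/L),\qquad P\kappa_x(\alpha)P\approx0.$$
Since the ground-level splitting is $O(L^{-\infty})$, we have $K(\alpha)P\approx-iGJ(\alpha)P$. Therefore
$$\omega(K(\alpha)K(\beta))\approx\mathcal C(\alpha,\beta).\tag{B3}$$

For $J=J(\alpha)$, the same relation gives $\omega([\mathcal I(J),J])\approx2i\,\omega(JGJ)$. By Lemma 1,
$$\|[\mathcal I(J),J]\|\le\sum_{x,y}CL^{-2}(1+|x-y|)^{-3}=O(1).$$
Using $G^2\le G/\Delta$ and Cauchy–Schwarz, we conclude that
$$\mathcal C(\alpha,\beta)=O(1).\tag{B4}$$

For a neutral operator $A$ supported in $B_x(R)$, write $A^\alpha=e^{iD_x(\alpha)}Ae^{-iD_x(\alpha)}$. Neutrality and the integrality of the charges give $A^{d\theta}=U(\theta)AU(\theta)^\dagger$. The *transport* along a path $\alpha_t$ is the solution of
$$\dot Y_t=i\sum_xg_x(t)\,Y_t,\qquad g_x(t)=\kappa_x(\dot\alpha_t)^{\alpha_t},\qquad Y_0=1.$$
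Let $Y(\alpha)$ be the transport along $t\alpha$, $0\le t\le1$. The flux-insertion unitary is
$$\mathcal W(\theta)=Y(d\theta)^\dagger U(\theta).$$

These definitions also make sense for $(df)_{yx}=f_y-f_x$, where $f$ is any bounded real function, slow or not. In that case $J(df)=i[H,Q(f)]$. With $\bar Q(f)=Q(f)-K(df)$, we obtain
$$[\bar Q(f),P]\approx0,\qquad Y(df)=e^{iQ(f)}e^{-i\bar Q(f)}.\tag{B5}$$
The first relation follows from Eq. (B1), and the second follows by differentiating $e^{itQ(f)}e^{-it\bar Q(f)}$.

Given a slow field $\alpha$ and a site $x$, its *local potential* is the function $f_y=\alpha_{yx}$ on $B_x(R^2)$, extended by zero. It satisfies $\|\kappa_y(df)\|=O(R^2/L)$ for all $y$. For $|y-x|\le R^2-R$ we have $D_y(df)=D_y(\alpha)$ and $\kappa_y(df)=\kappa_y(\alpha)$.

### B.3 Flux insertion preserves the ground space

**Lemma 2 (Invariance).** *For every twist, $[\mathcal W(\theta),P]\approx0$.*

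*Proof.* Put $\alpha=d\theta$, fix $x$, and let $f$ be the local potential at $x$. Expand both $Y(\alpha)^\dagger h_x^\alpha Y(\alpha)$ and $Y(df)^\dagger h_x^\alpha Y(df)$ in time-ordered nested commutators. A nonzero commutator of order $k$ involves only terms centered within $2Rk$ of $x$. The expansions therefore agree through order $m=\lfloor R/4\rfloor$.

At order $m$ there are at most $m!(CR^2)^m$ nonzero sequences of terms. Each commutator contributes a factor $O(R^2/L)$, and the time integration contributes $1/m!$. The integral remainders at this order are thus bounded by $C(CR^4/L)^m=O(L^{-\infty})$.

Since $h_x^\alpha=e^{iQ(f)}h_xe^{-iQ(f)}$, Eq. (B5) and Assumption 2 give
$$PY(\alpha)^\dagger h_x^\alpha Y(\alpha)P\approx Pe^{i\bar Q(f)}h_xe^{-i\bar Q(f)}P\approx\omega(h_x)P.$$
Summing over $x$ yields $P\mathcal W(H-E_0)\mathcal W^\dagger P\approx0$. Because $H-E_0\ge\Delta(1-P)$, it follows that $(1-P)\mathcal W^\dagger P\approx0$. The square matrix $P\mathcal WP$ then has all singular values $\approx1$, which also implies $(1-P)\mathcal WP\approx0$. ∎

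We define $W(\theta)$ as the unitary polar factor of $P\mathcal W(\theta)P$ on the ground space. Thus $\mathcal W(\theta)P\approx W(\theta)$.

### B.4 A central limit theorem for transport

**Lemma 3 (Gaussian overlap).** *Let $\alpha_t$, $0\le t\le T\le3$, be a piecewise linear path with $\alpha_0=0$ whose velocities are slow fields. Then*
$$PY_TP=\exp\Big(-\int_0^T\mathcal C(\alpha_t,\dot\alpha_t)\,dt\Big)P+O(r_L).$$

*Proof.* Put $F_t=PY_tP$, so that $\dot F_t=i\sum_xPg_x(t)Y_tP$. Fix $x$ and $t$, and abbreviate $g_x=g_x(t)$ and $\kappa=\kappa_x(\dot\alpha_t)$.

*Step 1: the mean of a term.* Since $\|D_x(\alpha_t)\|=O(R^3/L)$,
$$g_x=\kappa+i[D_x(\alpha_t),\kappa]+O(R^6/L^3)=\kappa+O(R^3/L^2).\tag{B6}$$
Let $f$ be the local potential of $\alpha_t$ at $x$. Then
$$[D_x(\alpha_t),\kappa]=[Q(f),\kappa]=[\bar Q(f),\kappa]+[K(\alpha_t),\kappa],$$
because only terms of $K$ centered within $2R$ of $x$ contribute. Equation (B5) and cyclicity of the trace give $\omega([\bar Q(f),\kappa])\approx0$. As $\omega(\kappa)\approx0$, we obtain
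$$\omega(g_x)=i\,\omega([K(\alpha_t),\kappa])+O(R^6/L^3),\qquad\omega(g_x)=O(R^3/L^2).\tag{B7}$$

*Step 2: removing a neighborhood.* For $\ell\in\{3R,6R\}$, let $Y_t^{(\ell)}$ be the evolution with all terms centered in $B_x(\ell)$ deleted. It is supported outside $B_x(\ell-R)$, and $\|Y_t-Y_t^{(\ell)}\|=O(R^2/L)$.

Applying Eq. (B2) to $Y_t^{(6R)}$ gives, for every $A$ supported in $B_x(4R)$,
$$PAY_tP=\omega(A)F_t+O(\|A\|R^2/L).\tag{B8}$$
Applying it to $Y_t^{(3R)}$, and using the second bound in Eq. (B7), gives the sharper estimate
$$Pg_xY_t^{(3R)}P\approx\omega(g_x)PY_t^{(3R)}P=\omega(g_x)F_t+O(R^5/L^3).\tag{B9}$$

*Step 3: restoring the neighborhood to first order.* Let $S_s=\sum_{y\in B_x(3R)}g_y(s)$. Duhamel's formula reads
$$Y_t-Y_t^{(3R)}=i\int_0^tY_tY_s^\dagger\,S_s\,Y_s^{(3R)}\,ds.$$
We have $\|S_s\|=O(R^2/L)$, so replacing $Y_s^{(3R)}$ by $Y_s$ costs $O(R^4/L^2)$. Only $O(R^2)$ generator terms overlap $S_s$, so commuting it through $Y_tY_s^\dagger$ has the same cost.

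By Eq. (B6) and linearity,
$$\int_0^tS_s\,ds=M_x+O(R^5/L^2),\qquad M_x=\sum_{y\in B_x(3R)}\kappa_y(\alpha_t).$$
Thus $Y_t=Y_t^{(3R)}+iM_xY_t+O(R^5/L^2)$. Combining this with Eqs. (B6), (B8) and (B9),
$$Pg_xY_tP=\big[\omega(g_x)+i\,\omega(\kappa M_x)\big]F_t+O(R^5/L^3).$$
By Eq. (B2), $\omega(\kappa\,\kappa_y(\alpha_t))\approx0$ for $|y-x|>3R$. We may therefore replace $M_x$ by $K(\alpha_t)$ in this formula.

*Step 4: summation.* Sum over the at most $L^2$ sites and use Eqs. (B7) and (B3):
$$\begin{aligned}\dot F_t&=-\Big[\omega\big([K(\alpha_t),K(\dot\alpha_t)]\big)+\omega\big(K(\dot\alpha_t)K(\alpha_t)\big)\Big]F_t+O(R^6/L)\\&=-\mathcal C(\alpha_t,\dot\alpha_t)F_t+O(r_L).\end{aligned}$$
The scalar coefficient is bounded by Eq. (B4). Integrating from $F_0=P$ proves the lemma. ∎

### B.5 Main result: proof of Theorem 1

Write $\alpha=d\theta$ and $\beta=d\phi$.

*(a)* The bound on $\mathcal C$ is Eq. (B4). Since $U(\theta)=Y(\alpha)\mathcal W(\theta)$, Lemma 2 gives $PU(\theta)P\approx PY(\alpha)P\,W(\theta)$. Lemma 3 for the straight path now gives Eq. (2).

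*(b)* For a contractible twist $f$, Eq. (B5) gives $\mathcal W(f)=e^{i\bar Q(f)}$. Moreover,
$$\bar Q(f)P\approx PQ(f)P\approx\omega(Q(f))P,$$
which proves the first claim.

The unitary $U(\theta)Y(\beta)U(\theta)^\dagger$ is the transport along the segment from $\alpha$ to $\alpha+\beta$. Hence
$$Y_\triangle=Y(\alpha+\beta)^\dagger\;U(\theta)Y(\beta)U(\theta)^\dagger\;Y(\alpha)$$
is the transport around the triangle $0\to\alpha\to\alpha+\beta\to0$. By the definitions,
$$\mathcal W(\theta)\mathcal W(\phi)=Y_\triangle^\dagger\,\mathcal W(\theta+\phi).$$
For this triangle the integral in Lemma 3 equals
$$\tfrac12\mathcal C(\alpha,\alpha)+\mathcal C(\alpha,\beta)+\tfrac12\mathcal C(\beta,\beta)-\tfrac12\mathcal C(\alpha+\beta,\alpha+\beta)=i\operatorname{Im}\mathcal C(\alpha,\beta).$$
Compressing to the ground space with Lemma 2 proves Eq. (3).

*(c)* The operator $\kappa_x$ depends only on differences within $B_x(b)$. Taylor expansion therefore gives
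$$\kappa_x(d\cos\theta)=-\sin(\theta_x)\kappa_x(\alpha)+O(L^{-2}),\qquad\kappa_x(d\sin\theta)=\cos(\theta_x)\kappa_x(\alpha)+O(L^{-2}).$$
In Eq. (B3), pairs with $|x-y|>3R$ contribute $O(L^{-\infty})$. Consequently,
$$\begin{aligned}\mathcal C(\cos\theta,\cos\theta)+\mathcal C(\sin\theta,\sin\theta)&=\sum_{|x-y|\le3R}\cos(\theta_x-\theta_y)\,\omega\big(\kappa_x(\alpha)\kappa_y(\alpha)\big)+O(R^2/L)\\&=\mathcal C(\theta,\theta)+O(r_L).\end{aligned}$$
By (a) and (b), the denominator of Eq. (1) equals $e^{-\mathcal C(\theta,\theta)/2}+O(r_L)$, which is bounded away from zero. Dividing the expectation of Eq. (2) by it proves the formula for $w$.

Each factor in the denominator is at least $\frac12e^{-\mathcal C(\theta,\theta)/2}$. It therefore suffices to estimate the three means to accuracy $c\,\varepsilon e^{-\mathcal C(\theta,\theta)/2}$ for a small constant $c$. They are means of variables of modulus one, so Hoeffding's inequality gives the stated $N$. ∎

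## Appendix C: Learning guarantees

### C.1 Proof of Theorem 2

Take a unit eigenvector $v_0$ of $W_1$ with eigenvalue $\lambda$, and set $v_j=W_2^jv_0$. By Eq. (4), $W_1v_j=\lambda\zeta^jv_j+O(r_L)$. Since $W_1$ is unitary and $\zeta$ is a primitive $q$th root of unity, $\langle v_j,v_{j'}\rangle=O(r_L)$ whenever $0\le j,j'\le q$ and $j\not\equiv j'\pmod q$.

The dimension is $q$, so $v_q=\mu^qv_0+O(r_L)$ for some phase $\mu$. Orthonormalizing the vectors $\mu^{-j}v_j$, $0\le j<q$, gives a basis in which
$$W_1=\lambda\mathsf Z+O(r_L),\qquad W_2=\mu\mathsf X+O(r_L).\tag{C1}$$

It follows that $w_{(q,0)}=\lambda^q+O(r_L)$ and $w_{(0,q)}=\mu^q+O(r_L)$. Estimate the $q^2+2$ required values of $w_k$ to accuracy $c\varepsilon$, using Theorem 1(c) and a union bound. Then $(\hat\lambda,\hat\mu)$ is within $O(c\varepsilon+r_L)$ of $(\lambda\zeta^j,\mu\zeta^{j'})$ for some integers $j,j'$. Conjugating the basis by powers of $\mathsf X$ and $\mathsf Z$ absorbs these two roots of unity. In the resulting basis, Eq. (4) gives $W_k=T_k+O(c\varepsilon+r_L)$.

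The $q^2$ matrices $T_k$ satisfy $\operatorname{Tr}(T_k^\dagger T_l)=q\,\delta_{kl}$. Therefore
$$\rho=\frac1q\sum_k\operatorname{Tr}(\rho T_k)T_k^\dagger,\qquad\sum_k|\operatorname{Tr}(\rho T_k)|^2=q\operatorname{Tr}\rho^2.$$
The first identity proves (a) for sufficiently small $c$. The operation count follows because each snapshot requires a fixed number of sums over sites.

For (b), use the second identity with the exact phases $\lambda,\mu$. By Eq. (C1), $|w_k|$ has period $q$ in each coordinate up to $O(r_L)$, which gives Eq. (6). ∎

### C.2 Proof of Corollary 1

Let $\gamma=1-\min_j|\operatorname{Tr}(\rho W_j)|$, and let $z_j$ be the phase of $\operatorname{Tr}(\rho W_j)$. In Hilbert–Schmidt norm, $\|(W_j-z_j)\rho^{1/2}\|_2\le\sqrt{2\gamma}$. Equation (4) then gives
$$2|\sin\pi\sigma|-O(r_L)\le\big\|[W_1-z_1,W_2-z_2]\rho^{1/2}\big\|_2\le4\sqrt{2\gamma}.$$
Now apply Theorem 1(c). When $d=1$, each $W_j$ is a phase. ∎

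### C.3 Proof of Theorem 3

Let $t=\max_{O\in\mathcal O}|\operatorname{Tr}[(\tau-\rho)O]|$, so $t\le2$. Expanding the local terms in Pauli strings gives
$$\Delta\operatorname{Tr}[\tau(1-P)]\le\operatorname{Tr}[\tau(H-E_0)]\le CL^2t+O(L^{-\infty}).$$
By Cauchy–Schwarz,
$$\|\tau-P\tau P\|_1\le2\sqrt{\operatorname{Tr}[\tau(1-P)]}\le CL\sqrt t+O(L^{-\infty}).$$

By Eqs. (2), (4) and (C1), the operators $PU(\theta^k)P$ are within $O(r_L)$ of an orthogonal operator basis whose norms are bounded above and below. For large $L$, every operator $A$ on the ground space therefore obeys
$$\|A\|_1\le C\max_k|\operatorname{Tr}[AU(\theta^k)]|.$$
For $A=P\tau P-\rho$, the right side is at most $C(t+\|\tau-P\tau P\|_1)$. This proves Eq. (7).

Each of the $O(L^2)$ observables in $\mathcal O$ has a bounded unbiased estimator. One records its value when a compatible setting is used, divides by the probability of that event, and records zero otherwise. Hoeffding's inequality gives accuracy $c\varepsilon^2/L^2$ for all of them with the first stated sample size. The minimizer fits the data at least as well as $\rho$, so it has $t\le2c\varepsilon^2/L^2$.

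For maximum likelihood, let $p_\tau$ be the joint distribution of setting and outcome. The bounded estimators give $t\le C\|p_\tau-p_\rho\|_1$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that a fixed $\tau$ is at least as likely as $\rho$ is at most
$$\Big(\sum\sqrt{p_\tau p_\rho}\Big)^N\le e^{-N\|p_\tau-p_\rho\|_1^2/8}.$$
A union bound over $\mathcal F$ and Eq. (7) complete the proof. ∎

### C.4 Proof of Proposition 1

The unitary $\mathcal W(\theta')$ is supported within $R+b$ of the strip, so it commutes with each $F_j$. By Lemma 2, $[PF_jP,W(\theta')]\approx0$. By Eq. (C1), the eigenvalues of $W(\theta')$ are simple and separated by a constant. Hence $PF_jP$ is diagonal in its eigenbasis up to $O(L^{-\infty})$. Lemma 1 now shows that distinct $F_j$ have covariance $O(L^{-\infty})$ in both $\psi$ and $\psi'$.

For any choice of signs, $F=\sum_j\pm F_j$ thus has variance at most $M+1$ in both states. Let $m,m'$ be its means in $\psi,\psi'$. The operator $U=U(\theta^{(0,1)})$ is diagonal and commutes with $F$, so
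$$(m'-m)\langle\psi'|U|\psi\rangle=\langle\psi'|U(F-m)|\psi\rangle-\langle\psi'|(F-m')U|\psi\rangle.$$
The right side has modulus at most $2\sqrt{M+1}$. Equations (2) and (C1) bound $|\langle\psi'|U|\psi\rangle|$ below by a constant. Choosing the signs to align the individual differences proves the claim. ∎

## Appendix D: Measurement noise

We prove Theorem 4 by turning the noisy state into a ground state of another Hamiltonian.

*Dilation.* A local channel with neutral Kraus operators has an isometric dilation that conserves charge and uses boundedly many uncharged ancillas. Within each charge sector, the isometry extends to a unitary. The noise is therefore implemented by a bounded-depth circuit $V$ of neutral gates.

Add on-site terms to $H$ that pin the ancillas to $|0\rangle$, and put $H'=VHV^\dagger$. This Hamiltonian has finite range and neutral terms. It satisfies Assumption 1, and Assumption 2 with a slightly smaller exponent that we choose larger than $\eta$. The noisy snapshots are snapshots of its ground state $V(\rho\otimes|0\rangle\langle0|)V^\dagger$, so Theorem 1 applies to them.

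*The loops change only by phases.* Suppose first that $V$ acts trivially on a vertical strip of width $L/10$, and take a strip twist $\theta'$ there. Then $V^\dagger U(\theta')V=U(\theta')$. The compressions of $U(\theta')$ to the two ground spaces are therefore identified by $V$. Theorem 1(a) and (b), applied to both Hamiltonians, give
$$V^\dagger W_1'V=e^{i\varphi}W_1+O(r_L)$$
for some phase $\varphi$.

A general circuit factors as $V=V_2V_1$, where $V_1$ consists of the gates in the past light cone of one vertical half of the torus. Each factor acts trivially on a suitable strip, so we can apply the argument twice. Horizontal strips give the same conclusion for $W_2$, and Eq. (4) extends it to every $W_k$.

*The Hall conductance is unchanged.* Connect every gate continuously to the identity through neutral gates. The assumptions hold uniformly along the resulting path of Hamiltonians. The Kubo conductance is continuous on this path and stays within $O(r_L)$ of $\mathbb Z/d$, so it changes by only $O(r_L)$.

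If $H$ is of Laughlin type, then so is $H'$, with the same $p/q$. Applying Theorem 2 to $H'$ and pulling the basis back by $V$ proves the remaining claims. ∎

## Appendix E: A solvable Laughlin-type model

We prove Proposition 2 by coupling a Chern insulator to a $\mathbb Z_2$ gauge field, following the ideas of Ref. [29].

*Hamiltonian.* Place a qubit on each oriented edge of the square torus, and assign it to the site at its tail. The Bravyi–Kitaev encoding [30] represents the even operators of one fermion mode per vertex. Its generators are the parities $\mathsf B_v=\prod_{e\ni v}Z_e$ and edge operators $\mathsf A_e$, each equal to $\pm X_e$ times $Z$ operators on adjacent edges.

Suitably normalized products of the $\mathsf A_e$ around closed loops commute with all generators. Each joint eigenspace of these loop operators is the even Fock space in a fixed $\mathbb Z_2$ gauge field. Let $\mathsf S_f$ denote the loop operator of a face $f$. There are four sectors with all $\mathsf S_f=1$, corresponding to periodic or antiperiodic boundary conditions.

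Let $H_F$ be the encoded hopping Hamiltonian with Bloch matrix [31]
$$\sin k_1\,X+\sin k_2\,Y+(1+\cos k_1+\cos k_2)Z.$$
We place its two orbitals on adjacent vertices and route each hopping term along a fixed bounded path. The spectrum avoids $(-1,1)$. The lower band has Chern number $\pm1$ and contains $L^2/2$ states, an even number. Set
$$H=H_F+u\sum_f(1-\mathsf S_f)$$
for a large constant $u$.

*Gap.* Choose a smooth function $\chi(E)\le\min(E,0)$, with equality for $|E|\ge1$. In any gauge sector with one-particle Hamiltonian $h$, the fermion energy is at least $\operatorname{Tr}\chi(h)$. Equality is attained in the four flux-free sectors.

The entry $\chi(h)_{vv}$ is gauge invariant. By polynomial approximation, it depends on the gauge field beyond distance $s$ from $v$ only through $O(s^{-\infty})$. With $m$ fluxes, $\operatorname{Tr}\chi(h)$ therefore differs from its periodic flux-free value by at most $Cm+O(L^{-\infty})$. For large $u$, the four filled-band states are separated from all other states by a constant. Thus Assumption 1 holds with $d=4$.

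*Local indistinguishability.* Let $A$ be supported in a ball of radius $\sqrt L$. Averaging it over conjugation by the $\mathsf S_f$ preserves $PAP$ and does not increase its norm or support. The result contains only Pauli strings that commute with every $\mathsf S_f$.

Multiplying such a string by edge operators removes its $X$ part. What remains is a closed dual $Z$ string in a slightly larger ball, and hence a product of operators $\mathsf B_v$ there. The averaged operator is therefore a local even fermion operator, and it has no matrix elements between the four sectors.

In a gauge that is trivial on the ball, the four filled-band covariance matrices agree there up to $O(L^{-\infty})$, because the Bloch projection is smooth. The trace distance between fermionic Gaussian states is at most a constant times the trace-norm distance between their covariance matrices [32]. This proves Assumption 2.

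*Charge.* Put $N_v=(1-\mathsf B_v)/2$ and $z_e=(1-Z_e)/2$, and define
$$n_v=\frac12\Big(N_v+\sum_{e\text{ into }v}z_e-\sum_{e\text{ out of }v}z_e\Big).$$
This operator is diagonal and takes values in $\{-1,0,1\}$, since $N_v\equiv\sum_{e\ni v}z_e\pmod2$. Its sum is $\frac12\sum_vN_v$, which every term of $H$ conserves.

To make the charge on-site, add a two-qubit register at each vertex, with values in $\{-1,0,1,2\}$. Multiply each Hamiltonian term by the projector onto the value zero of all nearby registers, and give nonzero registers a large constant penalty. Then conjugate by the bounded-depth circuit that adds $n_v$ to its register modulo 4. Each resulting term conserves the sum of the register values. A nonzero register removes only boundedly many terms, so the gap persists. Assumption 2, the compressed twists and $\mathcal C$ are unchanged, and we may compute in the original variables.

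*Hall conductance.* Let $\alpha_e$ be the increment of a slow field along $e$. The definition of $n_v$ gives
$$J(\alpha)=\tfrac12J_F(\alpha)+i[H,S(\alpha)],\qquad S(\alpha)=-\tfrac14\sum_e\alpha_eZ_e,$$
where $J_F$ is the current for fermions of unit charge. This current preserves the flux sectors, whereas each $Z_e$ creates a distinct pair of fluxes. Hence $GJ(\alpha)P\approx\frac12GJ_F(\alpha)P+iS(\alpha)P$, with orthogonal summands, and
$$\mathcal C(\alpha,\beta)\approx\tfrac14\mathcal C_F(\alpha,\beta)+\tfrac1{16}\sum_e\alpha_e\beta_e,$$
where $\mathcal C_F$ is defined with $J_F$ in place of $J$. The second term is real. For the two basic twists, $\pi^{-1}\operatorname{Im}\mathcal C_F$ is a Riemann sum for the Chern number of the lower band [33]. Therefore $\sigma\to\pm1/4$, which proves Proposition 2. ∎

*A commuting variant.* Replacing $H_F$ by $\sum_vN_v$ gives a toric code with $\sigma=0$. On its ground space, $U(\theta^{(1,0)})$ acts as a noncontractible $Z$ loop times $\prod_{e\text{ horizontal}}e^{i\pi z_e/L}$. Up to a phase and $O(L^{-\infty})$, its compression is that loop times
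$$\cos^{L^2}(\pi/2L)\longrightarrow e^{-\pi^2/8}.$$
This agrees with Eq. (2), since here $\mathcal C(\theta^{(1,0)},\theta^{(1,0)})=\pi^2/4$. The four joint eigenstates of the two $Z$ loops have disjoint supports in the computational basis. Snapshots of this model therefore reveal their populations and none of their coherences.
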